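# A Quantum Reduction from Worst-Case Lattice Problems to Unbalanced Hidden Bicliques in $G(n,p)$

Claude

*Autonomous unpublished manuscript*

This note starts from "Finding Hidden Cliques in Linear Time" by *Uriel Feige* and *Dorit Ron*, and from the note "Yet Another Analysis" of that paper, which finds cliques of size $c\sqrt{np(1-p)}$ for small $p$. We ask the opposite question: is a subgraph hidden below that scale really hard to find?

We answer it for complete bipartite graphs $K_{s,k}$ whose small side $s$ is at most slightly above the value at which detection becomes possible. Any algorithm for this average-case problem yields a quantum algorithm for a lattice problem on *every* input. Assume that approximating shortest independent lattice vectors within a polynomial factor takes exponential quantum time. Then:

- Some bicliques that do not occur in $G(n,\frac12)$ cannot be detected in polynomial time when planted.
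- Detection can be possible but hard with $k=n^{1/2-o(1)}$, for $p=\frac12$ and for a wide range of small $p$.
- With nothing planted, finding $\lceil\log_2 n\rceil$ vertices of $G(n,\frac12)$ with the most common neighbours takes time $n^{\Omega(\log n/(\log\log n)^2)}$. Exhaustive search takes time $n^{O(\log n)}$.

The method does not reach planted cliques or balanced bicliques.

The usual evidence for such hardness concerns restricted algorithms. Examples are "Statistical Algorithms and a Lower Bound for Detecting Planted Cliques" by *Feldman, Grigorescu, Reyzin, Vempala* and *Xiao*, and "Planted Bipartite Graph Detection" by *Rotenberg, Huleihel* and *Shayevitz*. Reductions from worst-case problems are known for *counting* subgraphs; see "The Average-Case Complexity of Counting Cliques in Erdős–Rényi Hypergraphs" by *Boix-Adserà, Brennan* and *Bresler*. Lattice problems have been reduced to random $k$-SUM (*Brakerski, Stephens-Davidowitz* and *Vaikuntanathan*), to sparse noisy equations (*Bangachev, Bresler, Tiegel* and *Vaikuntanathan*) and to perceptrons (*Vafa* and *Vaikuntanathan*). We know of no earlier reduction from a worst-case problem believed to be hard to detecting or finding a subgraph of $G(n,p)$. Borrowed ideas are credited where they are used.

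## 1. Preliminaries

Logarithms are to base 2, and $\mathbb T=\mathbb R/\mathbb Z$. Distance between distributions is total variation distance. A normal variable of *width* $\alpha$ has mean $0$ and variance $\alpha^2/2\pi$. Reals are stored with $\mathrm{poly}(n)$ bits, which makes rounding errors negligible. Running times on lattices omit a factor polynomial in the bit length of the basis.

The distribution $G(n,p,s,k)$ is obtained from $G(n,p)$ by choosing disjoint uniformly random vertex sets $\mathbf S,\mathbf K$ of sizes $s,k$ and adding all edges between them.

SIVP asks for $d$ linearly independent vectors of a $d$-dimensional lattice, the longest being as short as possible. An *LWE sample* of width $\alpha$ with secret $y\in\mathbb Z_q^d$ is a pair $(\mathbf a,\langle\mathbf a,y\rangle/q+\mathbf e)\in\mathbb Z_q^d\times\mathbb T$, where $\mathbf a$ is uniform and $\mathbf e$ is an independent normal variable of width $\alpha$.

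The first two theorems are from "On Lattices, Learning with Errors, Random Linear Codes, and Cryptography" by *Oded Regev*. The second is his Corollary 3.10 for the lattice $\mathbb Z^m$.

**Theorem 1.1 (Regev's Reduction).** *Let $0<\alpha<1$ and $\alpha q>2\sqrt d$. Suppose an oracle recovers every secret from polynomially many LWE samples of width $\alpha$, with probability exponentially close to 1. Then a polynomial-time quantum algorithm with this oracle approximates SIVP within $\tilde O(d/\alpha)$ on every $d$-dimensional lattice.*

**Theorem 1.2 (Gaussian Smoothing).** *Let $\mathbf c\in\mathbb Z^m$ have probability proportional to $\exp(-\pi\|c\|^2/R^2)$, and let $\mathbf e'$ be an independent normal variable of width $\tau$. If $e\in\mathbb R^m$ satisfies $R^{-2}+\|e\|^2\tau^{-2}\le 1/m$, then $\langle\mathbf c,e\rangle+\mathbf e'$ is within distance $4\cdot2^{-m}$ of a normal variable of width $\sqrt{R^2\|e\|^2+\tau^2}$.*

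**Theorem 1.3 (Leftover Hash Lemma).** *Let $q$ be prime, let $\mathbf c\in\mathbb Z_q^m$ take each value with probability at most $\kappa$, and let $\mathbf A\in\mathbb Z_q^{d\times m}$ be uniform and independent of $\mathbf c$. Then $(\mathbf A,\mathbf{Ac})$ is within distance $\frac12\sqrt{q^d\kappa}$ of uniform.*

**Theorem 1.4 (Micciancio and Voulgaris).** *SIVP in dimension $d$ can be solved exactly in time $2^{O(d)}$.*

## 2. The Algorithm

Throughout, $n$ is sufficiently large, $0<p\le\frac12$ and $1\le k\le\sqrt n$. Define

$$\Gamma:=\max\Big\{\log n,\ \frac{k^2}{np^s}\Big\},\qquad L:=\Big\lceil\frac{7\log\Gamma}{\log(1/p)}\Big\rceil,\qquad w:=\Big\lfloor\frac sL\Big\rfloor,\qquad d:=\Big\lfloor\frac{w\log n}{400\log\log n}\Big\rfloor. \tag{1}$$

We assume $w\ge2$. The ratio $k^2/(np^s)$ is a signal-to-noise ratio, because the number of common neighbours of $s$ vertices has variance about $np^s$.

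Write $s=s_1+\dots+s_w$ with every $s_j\ge L$, and put

$$P_j:=p^{s_j},\quad M:=\lfloor n^{1/10}\rfloor,\quad N:=\lfloor n/2\rfloor,\quad \theta:=k/N,\quad \beta:=d^{-4},\quad \xi:=(2w)^{-2}.$$

Let $I:=[-\xi/2,\xi/2]\subset\mathbb T$, and let $r$ be the least integer with $(2w)^r\ge\Gamma^2$. Let $\psi$ be the density on $\mathbb T$ of a normal variable of width $w\beta$ reduced modulo 1. With $\mathbf u_1,\dots,\mathbf u_w$ independent and uniform on $I$, put

$$\rho:=\big(\mathbf E[\psi(\mathbf u_1+\dots+\mathbf u_w)]\big)^r,\qquad \lambda:=\frac{\theta}{\rho-1}\prod_{j=1}^w\Big(\frac1{P_j}-1\Big).$$

For $\sigma\in[M]^w$, let $\mathcal Z_\sigma$ be the distribution on $\mathbb T^{w\times M}$ with density $\psi\big(\sum_j z_{j,\sigma_j}\big)$. Its entries are uniform, except that $w$ hidden entries have sum close to zero. The following algorithm turns samples of this kind into a graph.

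$\mathbb A$ //Input: a source of independent samples in $\mathbb T^{w\times M}$.
//Output: a graph on $n$ vertices.

Create $N$ *column* vertices, and a *block* $V_{j,x}$ of $s_j$ vertices for each $j\in[w]$, $x\in[M]$

(Rounding Phase)
**for** each column $v$ **do**
  With probability $\lambda$ draw $\mathbf z^1,\dots,\mathbf z^r$ from the source, and otherwise draw them uniformly
  **for** each $(j,x)$ **do**
    if $\mathbf z^i_{j,x}\in I$ for all $i\in[r]$
      then Set $\mathbf B_{v,j,x}\leftarrow1$ with probability $P_j/\xi^r$, and $\mathbf B_{v,j,x}\leftarrow0$ otherwise
      else Set $\mathbf B_{v,j,x}\leftarrow0$

(Splitting Phase)
**for** each $(v,j,x)$ **do**
  if $\mathbf B_{v,j,x}=1$
    then Join $v$ to all of $V_{j,x}$
    else Join $v$ to each vertex of $V_{j,x}$ independently with probability $p$, conditioned on missing at least one

(Embedding Phase)
Add vertices until there are $n$
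Join each pair other than the block–column pairs independently with probability $p$
Output the graph under a uniformly random relabelling.

We call the bipartite graph built in the first two phases the *core*. The vector $\sigma$ determines the set $S_\sigma:=\bigcup_j V_{j,\sigma_j}$ of $s$ vertices.

The idea is as follows. A true biclique on $S_\sigma$ biases every subfamily of these $w$ blocks, while $\mathcal Z_\sigma$ can bias only the whole family. But a block is fully joined to a column with very small probability. For such small probabilities, the top-order bias carries almost all of the signal, and near the threshold the remainder is statistically invisible.

## 3. The Theorem

Let $\mu:=\binom ns\binom{n-s}kp^{sk}$. This is the expected number of pairs $(S,K)$ forming a $K_{s,k}$ in $G(n,p)$.

**Theorem 3.1.** *Let $n$ be sufficiently large, $0<p\le\frac12$ and $1\le k\le\sqrt n$. Let $w,d$ be given by (1), and assume $w\ge2$. Suppose an algorithm running in time $T$ does one of the following:*

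*(i) given $G(n,p,s,k)$, it outputs $\mathbf S$ with probability at least $\varepsilon$;*

*(ii) its acceptance probabilities on $G(n,p,s,k)$ and on $G(n,p)$ differ by at least $\varepsilon\ge n^{-1/20}$;*

*(iii) given $G(n,p)$, it outputs a copy of $K_{s,k}$ with probability at least $\varepsilon\mu$.*

*Then a quantum algorithm running in time $(nT/\varepsilon)^{O(1)}$ approximates SIVP within $d^8$ on every lattice of dimension $d$.*

The constant in the exponent is absolute. The only quantum step is Theorem 1.1; the reduction from LWE is classical.

The *lattice hypothesis* says that for some $\gamma>0$ and all large $d$, approximating SIVP within $d^8$ in the worst case takes quantum time at least $2^{\gamma d}$.

**Corollary 3.2.** *Assume the lattice hypothesis. Below, detection means detection with constant advantage, and recovery means outputting $\mathbf S$ with constant probability.*

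*(1) Let $\frac{2\log\log n}{\log n}\le\delta=o\big(\frac1{\log\log n}\big)$, $s=\lceil(1+\delta)\log n\rceil$ and $\frac3\delta\log n\le k\le n^\delta$. With probability $1-o(1)$ the graph $G(n,\frac12)$ contains no $K_{s,k}$. Yet detection and recovery in $G(n,\frac12,s,k)$ take time $n^{\Omega(1/(\delta\log\log n))}$.*

*(2) Let $p\le\frac12$, $np^s\ge1$, $s/(\log\log n)^2\to\infty$ and $k=\lceil\sqrt{np^s}\log^3n\rceil$. Detection in $G(n,p,s,k)$ is possible in time $n^{s+O(1)}$. Detection and recovery take time $n^{\Omega(s/(\log\log n)^2)}$.*

*(3) Finding, with probability at least $\frac12$, a set of $\lceil\log n\rceil$ vertices of $G(n,\frac12)$ with the largest number of common neighbours takes time $n^{\Omega(\log n/(\log\log n)^2)}$.*

For example, let $p=n^{-1/t}\le\frac12$ with $t/(\log\log n)^3\to\infty$, and take $s=\lceil(\log\log n)^3\rceil$ in (2). Then $k=n^{1/2-o(1)}$. The maximum degree detects the biclique once $k\ge C\sqrt{np\log n}$. So under the hypothesis, the scale $\sqrt{np}$ is the limit of efficient detection for these bicliques, up to a factor $n^{o(1)}$.

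## 4. Proofs

**Definition 4.1.** We use the following notation:

- $\mathbf E_0$ is expectation over a core whose edges are independent with probability $p$;
- $\mathbf E_\sigma$ is expectation over the core that $\mathbb A$ builds from the source $\mathcal Z_\sigma$;
- $\mathbf E^*_\sigma$ is expectation over an independent-edge core in which $k$ uniformly chosen columns are then joined to all of $S_\sigma$;
- $Y_j$, a function of the neighbourhood of one column, is $1/P_j$ if it contains $V_{j,\sigma_j}$ and $0$ otherwise;
- $q$ is a prime in $[d^7,2d^7]$, and $\alpha:=\beta/(4d^2)$.

The embedding phase turns the core of $\mathbf E_0$ into $G(n,p)$. For every $\sigma$, it turns the core of $\mathbf E_\sigma^*$ into $G(n,p,s,k)$.

**Lemma 4.2.** *We have $s\le2\log n$, $w\le\log n\le\Gamma$ and $8w\le d\le\log^2n$. Moreover $P_j\le\Gamma^{-7}\le\xi^r$ and $0<\lambda\le\frac12$. In particular $\mathbb A$ is well defined.*

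Proof: By (1) we have $P_j\le p^L\le\Gamma^{-7}$ and $\Gamma^{7w}\le p^{-s}\le\Gamma n$. Hence $w\le\log n$, $\Gamma\le n$ and $2^s\le n^2$. The bounds on $d$ follow, and so does $sM+N\le n$. The minimality of $r$ gives $(2w)^r\le2\Gamma^3$, so $\xi^r\ge\Gamma^{-7}$.

Let $\mathbf e$ be normal of width $w\beta$, and consider the real variable $\mathbf W:=\mathbf e-\sum_{j<w}\mathbf u_j$. Since $d\ge8w$, we have $w\beta\le\xi/2$. Chebyshev's inequality then gives

$$\mathbf{Pr}[|\mathbf W|\le w\xi/2]\ge\mathbf{Pr}[|\mathbf e|\le\xi/2]\ge\tfrac12 .$$

The density of $\mathbf W$ is symmetric and log-concave, hence nonincreasing on $[0,\infty)$. So $\mathbf{Pr}[|\mathbf W|\le\xi/2]\ge\frac1{2w}$. Integrating over $\mathbf u_w$,

$$\mathbf E[\psi(\mathbf u_1+\dots+\mathbf u_w)]=\xi^{-1}\,\mathbf{Pr}[\mathbf W\bmod1\in I]\ge\frac1{2w\xi}=2w.$$

Thus $\rho\ge\Gamma^2$. Also $\theta p^{-s}\le3k^2/(np^s)\le3\Gamma$. Therefore $\lambda\le3\Gamma/(\Gamma^2-1)\le\frac12$. □

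The next theorem shows that $\mathbb A$ plants a correlation that no $w-1$ blocks can see. A planting with this property is proposed for a different problem in "The Planted Orthogonal Vectors Problem" by *Kühnemann, Polak* and *Rosen*.

**Theorem 4.3.** *If the source is uniform, the edges of the core are independent with probability $p$. If the source is $\mathcal Z_\sigma$, the columns are independent, and each has density*

$$f:=1+\theta\prod_{j=1}^w(Y_j-1)$$

*with respect to a column of independent edges. Moreover $f\ge\frac12$.*

Proof: Different columns use independent randomness, so fix one column $v$. For uniform samples, the variables $\mathbf B_{v,j,x}$ are independent with means $P_j$. The splitting phase draws edges from the conditional law of independent edges, given which blocks are fully joined. This proves the first claim. It also shows that it suffices to compute the density of the variables $\mathbf B_{v,j,x}$.

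Suppose the samples for $v$ come from $\mathcal Z_\sigma$. The variables with $x\ne\sigma_j$ keep their law and are independent of the rest. Integrating out any one hidden entry of a sample leaves the uniform distribution. So any $w-1$ of the variables $\mathbf B_{v,j,\sigma_j}$ are independent with means $P_j$.

Expand their joint density in the orthogonal basis $\prod_{j\in J}(Y_j-1)$, $J\subseteq[w]$. Only $J=\emptyset$ and $J=[w]$ can occur, so the density is $1+\theta_0\prod_j(Y_j-1)$ for some $\theta_0$.

In one sample, all hidden entries lie in $I$ with probability $\xi^w\,\mathbf E[\psi(\sum_j\mathbf u_j)]$. Hence the $w$ variables all equal 1 with probability $\rho\prod_jP_j$. This gives $\rho=1+\theta_0\prod_j(1/P_j-1)$, that is, $\lambda\theta_0=\theta$.

Mixing this density, with weight $\lambda$, and the constant density 1 gives $f$. It also gives $f\ge1-\lambda\ge\frac12$. □

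**Theorem 4.4.** *For every $\sigma$ and every function $\phi$ from cores to $[0,1]$,*

$$\mathbf E_\sigma[\phi]\ge\frac{\big(\mathbf E^*_\sigma[\phi]\big)^2}{16k}.$$

Proof: Consider an independent-edge core in which each column is independently chosen with probability $\theta$ and joined to all of $S_\sigma$. Write $\mathbf E'$ for its expectation. Exactly $k$ columns are chosen with probability $\binom Nk\theta^k(1-\theta)^{N-k}\ge1/\sqrt{8k}$, by Stirling's formula. Thus

$$\mathbf E'[\phi]\ge\mathbf E^*_\sigma[\phi]/\sqrt{8k}. \tag{2}$$

A column of this core has density $f':=1+\theta\big(\prod_jY_j-1\big)$, so

$$f'-f=\theta\sum_{\emptyset\ne J\subsetneq[w]}\ \prod_{j\in J}(Y_j-1).$$

The terms are orthogonal under $\mathbf E_0$, and $\mathbf E_0[(Y_j-1)^2]=1/P_j-1$. Every $J$ in the sum omits some index $i$, and

$$\sum_{J\not\ni i}\ \prod_{j\in J}\Big(\frac1{P_j}-1\Big)=\prod_{j\ne i}\frac1{P_j}=P_i\,p^{-s}.$$

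Using $f\ge\frac12$, Lemma 4.2 and $N\theta^2p^{-s}\le3\Gamma$, we get

$$\mathbf E_0\Big[\frac{f'^2}f\Big]-1=\mathbf E_0\Big[\frac{(f'-f)^2}f\Big]\le2\theta^2p^{-s}\,w\,\Gamma^{-7}\le\frac{6}{N\Gamma^5}\le\frac1{2N}.$$

The $N$ columns are independent. So the likelihood ratio of $\mathbf E'$ with respect to $\mathbf E_\sigma$ has second moment at most $(1+\frac1{2N})^N\le2$. By Cauchy–Schwarz, $(\mathbf E'[\phi])^2\le2\,\mathbf E_\sigma[\phi]$. Combine this with (2). □

We now turn the given algorithm into a test of the source. Case (iii) uses the change of measure from "Hiding Cliques for Cryptographic Security" by *Juels* and *Peinado*. Case (ii) uses concentration under embedding in a larger random graph, an idea found in work on planted clique by *Hirahara* and *Shimizu*, and by *Nagda* and *Raghavendra*.

**Theorem 4.5.** *Under the hypotheses of Theorem 3.1, suppose $n/\varepsilon\le2^{d/4}$. Then a test running in time $T\cdot\mathrm{poly}(n)$ accepts every source $\mathcal Z_\sigma$ with probability at least $\varepsilon^2/n$ higher than it accepts the uniform source.*

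Proof:

(i) Run $\mathbb A$ and then the given algorithm, and undo the relabelling. Reject unless the output is $S_{\sigma'}$ for some $\sigma'$. Otherwise draw $d$ fresh samples, and accept if each has $\sum_j\mathbf z_{j,\sigma'_j}\in[-\frac14,\frac14]$.

The uniform source is accepted with probability at most $2^{-d}\le\varepsilon^2/(64k)$.

For $\mathcal Z_\sigma$, let $\phi$ be the probability, given the core, that the output is $S_\sigma$. Then $\mathbf E^*_\sigma[\phi]\ge\varepsilon$, so $\mathbf E_\sigma[\phi]\ge\varepsilon^2/(16k)$ by Theorem 4.4. When $\sigma'=\sigma$, each fresh sample fails with probability at most $d^{-6}$, by Chebyshev's inequality. So the test accepts with probability at least $\varepsilon^2/(32k)$. The gap is at least $\varepsilon^2/(64k)\ge\varepsilon^2/n$.

(ii) Let $h(G)$ be the probability that the algorithm accepts a random relabelling of $G$. Let $g$ be the expectation of $h$ given the core. Then $g_0:=\mathbf E_0[g]$ is the acceptance probability on $G(n,p)$.

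Expand $h=\sum_F\hat h(F)\chi_F$ in the orthonormal $p$-biased Fourier basis, indexed by edge sets $F$. Then $g$ is the part of this sum in which $F$ consists of block–column pairs. The coefficient $\hat h(F)$ is unchanged when $F$ is relabelled. A random relabelling sends a nonempty $F$ into the block–column pairs with probability at most $sMN/\binom n2$. By Parseval's identity, $\phi:=(g-g_0)^2$ therefore satisfies

$$\mathbf E_0[\phi]\le sMN\Big/\binom n2\le n^{-0.89}.$$

On the other hand $\mathbf E^*_\sigma[\phi]\ge\varepsilon^2$ by Jensen's inequality. Theorem 4.4 gives

$$\mathbf E_\sigma[\phi]\ge\varepsilon^4/(16k)\ge n^{-0.7}/16 .$$

Build one core. Let $\mathbf X_1,\mathbf X_2\in\{0,1\}$ be the answers of the algorithm on two independent embeddings of it. Let $\mathbf X_3,\mathbf X_4$ be its answers on two fresh copies of $G(n,p)$. Given the core, $(\mathbf X_1-\mathbf X_3)(\mathbf X_2-\mathbf X_4)$ has mean $\phi$. Accept with probability $\frac12+\frac12(\mathbf X_1-\mathbf X_3)(\mathbf X_2-\mathbf X_4)$. The gap is at least $\frac12(n^{-0.7}/16-n^{-0.89})\ge1/n$.

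(iii) Given $(\mathbf S,\mathbf K)=(S,K)$, the planted graph is $G(n,p)$ conditioned on an event of probability $p^{sk}$. So on $G(n,p,s,k)$ the algorithm outputs the planted pair with probability

$$\frac1\mu\sum_{S,K}\ \mathbf{Pr}_{G(n,p)}\big[(S,K)\text{ is a biclique and is the output}\big]\ge\varepsilon.$$

Now apply (i). □

The next step connects $\mathcal Z_\sigma$ with LWE. It adapts the lossy-matrix argument of *Goldwasser, Kalai, Peikert* and *Vaikuntanathan*, with a noise correction as in *Micciancio*'s work on binary secrets. For sparse secrets such an argument appears in "Continuous LWE is as Hard as LWE & Applications to Learning Gaussian Mixtures" by *Gupte, Vafa* and *Vaikuntanathan*. We prove the form that we need.

**Theorem 4.6.** *Let $n\le U\le2^d/3$. Suppose a test running in time $U$ distinguishes $\mathcal Z_\sigma$, for uniform $\sigma$, from the uniform source with advantage $1/U$. Then a test running in time $U^{O(1)}$ distinguishes LWE samples of width $\beta$ with a uniform secret from uniform samples, with advantage $1/(3U^2)$.*

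Proof: Given vectors $a_{j,x}\in\mathbb Z_q^d$, let $\mathcal L_a$ be the source

$$\mathbf z_{j,x}=\langle a_{j,x},\mathbf y\rangle/q+\mathbf e_{j,x}.$$

Here every sample has a fresh uniform $\mathbf y$ and fresh independent normal errors of width $\sqrt w\beta$. Consider four experiments:

1. the source $\mathcal Z_\sigma$, with $\sigma$ uniform;
2. the source $\mathcal L_{\mathbf a}$, with $\sigma$ uniform and $\mathbf a$ uniform subject to $\sum_j\mathbf a_{j,\sigma_j}=0$;
3. the source $\mathcal L_{\mathbf a}$, with $\mathbf a$ uniform;
4. the uniform source.

In experiment 2, the density of $\mathbf a$ with respect to the uniform law is $q^dM^{-w}\sum_\sigma\mathbb I[\sum_ja_{j,\sigma_j}=0]$. Under the uniform law these indicators are pairwise independent with mean $q^{-d}$. So the density has variance at most $q^d/M^w$. Since $\log q\le15\log\log n$, the choice of $d$ gives $q^d/M^w\le4^{-d}$. Thus experiments 2 and 3 are within distance $2^{-d}\le1/(3U)$. The test therefore distinguishes 1 from 2, or 3 from 4, with advantage $1/(3U)$.

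Fix a list of uniform vectors $\mathbf a_i$. Call a vector $(\mathbf b_i)$ *structured* if the pairs $(\mathbf a_i,\mathbf b_i)$ are LWE samples of width $\beta$ with a fresh uniform secret. In both cases we will distinguish $U$ structured vectors from $U$ uniform ones, all sharing the same list.

*Experiments 3 and 4.* Index the list by all pairs $(j,x)$. Add independent normal noise of width $\sqrt{w-1}\,\beta$ to each entry of each vector. Structured vectors give experiment 3, and uniform vectors give experiment 4.

*Experiments 1 and 2.* Choose $\sigma$ uniformly, and index the list by the pairs other than $(w,\sigma_w)$. Complete the list and each vector by

$$\mathbf a_{w,\sigma_w}:=-\sum_{j<w}\mathbf a_{j,\sigma_j},\qquad\mathbf b_{w,\sigma_w}:=-\sum_{j<w}\mathbf b_{j,\sigma_j}.$$

To the entries with $x\ne\sigma_j$, add noise as before.

Let $D$ be the $w\times(w-1)$ matrix formed by the identity with a row of $-1$'s below it. Then $D^{\top}D=\mathrm{Id}+\mathbf 1\mathbf 1^{\top}$ has largest eigenvalue $w$, so $w\,\mathrm{Id}-DD^\top$ is positive semidefinite. To the $w$ hidden entries of each vector, add a fresh centred normal vector with covariance $\frac{\beta^2}{2\pi}(w\,\mathrm{Id}-DD^\top)$.

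For a structured vector, the hidden entries already had errors with covariance $\frac{\beta^2}{2\pi}DD^\top$. All errors are now independent of width $\sqrt w\beta$, which is experiment 2.

For a uniform vector, the hidden entries were uniform subject to having sum zero. Since $D^\top\mathbf 1=0$, the added noise has a sum of width $w\beta$. This is experiment 1.

Finally, use a hybrid over the $U$ vectors. Put the given batch of samples at a uniformly random position. Generate the earlier vectors as structured vectors on the same list, and the later ones uniformly. This divides the advantage by $U$. □

The test just obtained may use superpolynomially many samples in $d$, whereas Theorem 1.1 supplies polynomially many. The remedy is standard. It combines Regev's search-to-decision argument with the sample generation of *Gentry, Peikert* and *Vaikuntanathan*, and of *Applebaum, Cash, Peikert* and *Sahai*. We include it because the errors must be exponentially small.

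**Theorem 4.7.** *Let $d\le U\le2^d$. Suppose a test running in time $U$ distinguishes LWE samples of width $\beta$ with a uniform secret from uniform samples, with advantage $1/U$. Then every secret can be recovered from $d^3$ LWE samples of width $\alpha$, in time $U^{O(1)}$ and with probability $1-2^{-\Omega(d)}$.*

Proof: First suppose that samples of width $\beta$ with secret $y$ are freely available. Adding $\langle\mathbf a,\mathbf y'\rangle/q$ to the second components, for a uniform $\mathbf y'$, makes the secret uniform. So $O(dU^2)$ runs of the test, compared with as many runs on uniform samples, decide with error $2^{-d}$ whether a source is LWE or uniform.

To test a guess $g$ for $y_i$, draw a fresh uniform $\mathbf l\in\mathbb Z_q$ for each sample. Add $\mathbf l$ to the $i$-th coordinate of $\mathbf a$, and add $\mathbf lg/q$ to the second component.

If $g=y_i$, the law is unchanged. Otherwise the second component becomes independent of the first, and is a uniform multiple of $1/q$ plus noise. Its only nonzero Fourier coefficients are $\exp(-\pi\beta^2q^2j^2)$, at the frequencies $qj$. As $\beta q\ge d^3$, the sample is within distance $2^{-d^2}$ of uniform. Trying all $i$ and $g$ recovers $y$ with probability $1-o(1)$ from $Q=U^{O(1)}$ samples.

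Next we generate these $Q$ samples from $m:=d^2$ samples $(\mathbf a_i,\mathbf b_i)$ of width $\alpha$. Their error vector satisfies $\|e\|\le\alpha d=\beta/(4d)$ with probability $1-2^{-\Omega(m)}$. Fix such an $e$. Draw $\mathbf c$ and $\mathbf e'$ as in Theorem 1.2, with $R=2d$ and $\tau^2\in[\beta^2/2,\beta^2]$, and output

$$\Big(\sum_i\mathbf c_i\mathbf a_i,\ \sum_i\mathbf c_i\mathbf b_i+\mathbf e'\Big).$$

This pair has secret $y$ and error $\boldsymbol\nu:=\langle\mathbf c,e\rangle+\mathbf e'\bmod1$. We have $R^{-2}+\|e\|^2\tau^{-2}\le\frac1{4m}+\frac1{8m}$, so Theorem 1.2 applies to the error.

The vector $\mathbf c\bmod q$ takes each value with probability at most $2^{-m}$. Given $\mathbf c$, the density of $\boldsymbol\nu$ is at most $1+1/\tau$. Hence the largest conditional probability of a value of $\mathbf c\bmod q$ given $\boldsymbol\nu$ has mean at most $2^{-m}(1+1/\tau)$.

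Apply Theorem 1.3 conditionally on $\boldsymbol\nu$, and then Jensen's inequality. On average over the $\mathbf a_i$, the first component is uniform and independent of $\boldsymbol\nu$, up to distance

$$\tfrac12\sqrt{q^d\,2^{-m}(1+1/\tau)}\le2^{-m/3}.$$

So $Q=2^{O(d)}$ outputs are jointly within distance $o(1)$ of LWE samples of width $\sqrt{R^2\|e\|^2+\tau^2}$.

We do not know $\|e\|$, but $R\|e\|\le\beta/2$. Try every multiple $\tau^2$ of $\beta^2/(100Q)$ in $[\beta^2/2,\beta^2]$. For one of them the variance is correct up to a factor $1\pm\frac1{100Q}$. This changes the law of $Q$ samples by distance at most $\frac1{100}$. Thus $y$ is among the resulting candidates with probability at least $\frac12$. Repeat on $d$ independent batches of $m$ samples.

Output a candidate whose residuals on the first batch all lie in $[-\frac18,\frac18]$. The true secret passes with probability $1-2^{-\Omega(m)}$. The probability that any other vector passes is at most $q^d2^{-m}$. □

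For Corollary 3.2 (3) we also need to know that the bicliques in question exist.

**Theorem 4.8.** *Let $p=\frac12$ and $s=\lceil\log n\rceil$. There is $1\le k\le\log^2n$ such that $\mu\le n^{2(\log\log n)^2}$, and $G(n,\frac12)$ contains $K_{s,k}$ with probability $1-o(1)$.*

Proof: Regard $\mu$ as a function of $k$, and let $k$ be the largest integer with $\mu(k)\ge n^{(\log\log n)^2}$. The value $1$ qualifies, and $\mu(k)\le n^s/k!$, so $1\le k\le\log^2n$. Since $\mu(k)/\mu(k+1)\le3(k+1)$, the upper bound on $\mu$ holds.

Fix a set of $u:=\lfloor n/\log^3n\rfloor$ vertices, and let $W$ consist of the other $N':=n-u$ vertices. Let $\mathbf X$ count the $s$-subsets of the fixed set that have exactly $k$ common neighbours in $W$. Since $N'\le2^s$, each subset is counted with probability

$$\eta\ge\frac14\binom{N'}k2^{-sk}.$$

We have $\binom{N'}k\ge\frac12\binom{n-s}k$ and $\binom us\ge\binom ns n^{-O(\log\log n)}$. Therefore

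$$\mathbf E[\mathbf X]\ge n^{(\log\log n)^2-O(\log\log n)}.$$

Disjoint subsets give independent events. Now take two subsets sharing $i\ge1$ vertices, and let $\mathbf K,\mathbf K'$ be independent uniform $k$-subsets of $W$. By a union bound over the two neighbourhoods, both subsets are counted with probability at most

$$\binom{N'}k^22^{-2sk}\,\mathbf E\big[2^{i|\mathbf K\cap\mathbf K'|}\big]\le16\eta^2\sum_j\binom kj\Big(\frac{k2^i}{N'}\Big)^j\le16\eta^2\exp\Big(\frac{k^22^i}{N'}\Big).$$

For $i\le s-5\log\log n$ this is at most $16e\,\eta^2$. Intersecting pairs form a fraction at most $s^2/u$ of all pairs. Each subset shares more than $s-5\log\log n$ vertices with only $n^{O(\log\log n)}$ subsets, and for these pairs we use the bound $\eta$. Hence

$$\frac{\mathbf{Var}[\mathbf X]}{\mathbf E[\mathbf X]^2}\le\frac{16e\,s^2}u+\frac{n^{O(\log\log n)}}{\mathbf E[\mathbf X]}=o(1).$$

Chebyshev's inequality gives $\mathbf X>0$ with probability $1-o(1)$. □

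Proof: (of the main Theorem 3.1) Let $C$ be a sufficiently large absolute constant. If $(nT/\varepsilon)^C\ge2^d$, then Theorem 1.4 already gives the claim.

Otherwise the size conditions of Theorems 4.5, 4.6 and 4.7 hold in turn, each time with $U=(nT/\varepsilon)^{O(1)}$. Together they give an algorithm that runs in time $(nT/\varepsilon)^{O(1)}$ and recovers every secret from $d^3$ samples of width $\alpha=d^{-6}/4$. Since $\alpha q\ge d/4>2\sqrt d$, Theorem 1.1 applies. The approximation factor is $\tilde O(d^7)\le d^8$. □

Proof: (of Corollary 3.2) Under the lattice hypothesis, Theorem 3.1 gives

$$nT/\varepsilon\ge2^{\Omega(d)}=n^{\Omega(w/\log\log n)}. \tag{3}$$

(1) We have $\mu\le n^s(n2^{-s})^k\le n^{s-\delta k}=o(1)$, which proves the first claim. Also $\Gamma\le2n^{3\delta}$. So $L=O(\delta\log n)$ and $w=\Omega(1/\delta)$. Since $w/\log\log n\to\infty$, (3) gives the bound on $T$.

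(2) Here $k\le\sqrt n$ and $\Gamma\le4\log^6n$. So $L=O(\log\log n)$ and $w=\Omega(s/\log\log n)$, and (3) gives the lower bound.

For the upper bound, accept if some $s$-set has at least $(n-s)p^s+k/2$ common neighbours. In $G(n,p)$, Bernstein's inequality shows that a fixed set does so with probability at most

$$\exp\Big(-\frac{k^2/4}{2np^s+k/3}\Big)=\exp\big(-\Omega(\log^3n)\big).$$

There are at most $n^s\le2^{\log^2n}$ sets, so the test rejects with probability $1-o(1)$. In $G(n,p,s,k)$, the number of common neighbours of $\mathbf S$ has mean $(n-s)p^s+k(1-p^s)$ and variance at most $np^s=o(k^2)$. So the test accepts with probability $1-o(1)$.

(3) Take $k$ from Theorem 4.8. An optimal set, together with $k$ of its common neighbours, gives a copy of $K_{s,k}$ with probability at least $\frac13$. So case (iii) of Theorem 3.1 holds with $1/\varepsilon=3\mu\le3n^{2(\log\log n)^2}$. Here $\Gamma\le2\log^4n$, so $w=\Omega(\log n/\log\log n)$. By (3), $T\ge n^{\Omega(\log n/(\log\log n)^2)}$. □
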